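# Greedy Adaptive Critics for Indefinite LQR Problems: Convergence or a Cauchy Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy adaptive critics are known to solve linear quadratic regulation (LQR) problems when the cost and the initial critic are positive semidefinite. The algorithms never check either sign, since the greedy response is found by setting a derivative to zero.

This paper asks what they do when no sign is assumed. The plant may have random parameters and need only be stabilizable. We show that, apart from finitely many costs on each line $\bar G+sI$, there are exactly two possibilities.

If the Riccati equation has a stabilizing solution, the critic converges to it almost surely from almost every symmetric initial matrix. No projections or resets are needed.

Otherwise the critic is almost surely unbounded, and yet from a random start its predictions converge in distribution. The limits are Cauchy laws whose locations and scales are read off from one complex solution of the same Riccati equation. They do not depend on the step lengths, even when these tend to zero.

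## 1 Introduction

An adaptive critic learns a model of the long term cost, and a greedy one acts at each step as though that model were correct. LQR is the standard test case for such methods in continuous state spaces. The critic is then a quadratic form, and learning is a recursion for a symmetric matrix.

Two earlier results are the starting point here. Landelius and Knutsson reduced four greedy critics to two matrix recursions with a step length $\alpha$, and proved convergence from the zero matrix for semidefinite costs [Landelius and Knutsson, 1996]. Du, Meng and Zhang studied a sampled form of one of these recursions for plants with random parameters [Du et al., 2022]. For semidefinite costs with a definite mean, they proved that well-posedness, solvability of the Riccati equation, boundedness of the critic and its almost sure convergence are equivalent. They left the indefinite case as a problem. Both proofs compare matrices in the semidefinite order.

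Other work relaxes the signs in part. Games have been treated with full steps from the zero matrix [Al-Tamimi et al., 2007], and stabilizing solutions for stochastic games have been studied under sign conditions [Aberkane and Dragan, 2020]. Value iteration has been analysed from semidefinite matrices and near the solution [Song et al., 2024]. For a deterministic plant and $\alpha=1$ the recursion is a power iteration on subspaces, where convergence from generic starts is classical; see [Shayman, 1986] for continuous time. That structure is lost when $\alpha<1$ or the plant is random.

We ask what the critics do when nothing is definite. A critic with random initial weights is typically indefinite, and so is the cost of a game. The order argument then fails, and the update has poles which can throw the critic arbitrarily far however short the step. We determine the outcome for every stabilizable plant, almost every cost and almost every start. To our knowledge both the global convergence of the sampled critic and the limit law of the divergent matrix critic are new.

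The tools come from complex analysis. Real rational self-maps of the upper half-plane preserve the family of Cauchy laws [Letac, 1977], and their interior orbits govern their boundary orbits [Aaronson, 1978, Doering and Mañé, 1991, Benini et al., 2022]. Selecting a solution of a matrix equation by its imaginary part, and computing it by averaged iteration, comes from free probability [Helton et al., 2007]. Algebraicity has been used to reach the real axis in the spectral theory of trees [Avni et al., 2020].

## 2 Preparing the ground

This section states the control problem and singles out the solution of its Riccati equation that governs the critics.

### 2.1 The task

Let $x\in\mathbb R^n$ be the state, $y\in\mathbb R^m$ the response, and $z^T=(x^T\ y^T)$. The plant and the instantaneous cost are

$$x_{k+1}=A_kx_k+B_ky_k=F_kz_k,\qquad r_k=z_k^TG_kz_k. \tag{1}$$

The pairs $(F_k,G_k)$ are independent copies of a pair $(F,G)$ with $E\{\|F\|^4+\|G\|^2\}<\infty$. The matrix $G$ is symmetric and otherwise arbitrary. Write

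$$\bar G=E\{G\},\qquad \Pi(K)=E\{F^TKF\}.$$

Ordinary LQR is the case of constant parameters with $G=\operatorname{diag}(Q,R)$.

A real feedback $y=Lx$ is *stabilizing* if the map $X\mapsto E\{(A+BL)^TX(A+BL)\}$ on symmetric matrices has spectral radius less than one. We assume throughout that such a feedback exists.

A trajectory is *admissible* if each $y_k$ depends only on parameters drawn before time $k$, and $E\{\sum_k|z_k|^2\}<\infty$. Let $V(x)$ be the infimum of $E\{\sum_kr_k\}$ over admissible trajectories from $x$. It may be $-\infty$.

### 2.2 Dynamic programming without signs

For a symmetric matrix $H$ of order $n+m$ with $H_{yy}$ invertible, put

$$L(H)=-H_{yy}^{-1}H_{yx},\qquad J(H)=\begin{pmatrix}I\\L(H)\end{pmatrix},\qquad S(H)=H_{xx}-H_{xy}H_{yy}^{-1}H_{yx}. \tag{2}$$

The greedy response $y=L(H)x$ makes $z^THz$ stationary in $y$, with value $x^TS(H)x$. The Riccati equation for the Q-function is

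$$H=T(H),\qquad T(H)=\bar G+\Pi(S(H)). \tag{3}$$

A real solution is *stabilizing* if $L=L(H)$ is. With $K=S(H)$ we then have

$$z^THz=x^TKx+(y-Lx)^TH_{yy}(y-Lx),\qquad E\{z_k^THz_k\}=E\{r_k+x_{k+1}^TKx_{k+1}\}.$$

Summing along an admissible trajectory gives

$$E\Big\{\sum_kr_k\Big\}=x_0^TKx_0+E\Big\{\sum_k(y_k-Lx_k)^TH_{yy}(y_k-Lx_k)\Big\}. \tag{4}$$

Thus $L$ is a minimum, a maximum or a saddle point, according to the signature of $H_{yy}$.

### 2.3 The principal solution

Eq. 3 also makes sense for complex symmetric $H$. By section A.1 its derivative is

$$T'(H)X=\Pi(J^TXJ),\qquad J=J(H). \tag{5}$$

We call a complex symmetric solution $H^\sharp$ *principal* if $\operatorname{Im}H^\sharp\ge0$ and every eigenvalue $\lambda$ of $T'(H^\sharp)$ satisfies $|\lambda|\le1$ and $\lambda\ne1$. We write $K^\sharp=S(H^\sharp)$. Since $H^\sharp=\bar G+\Pi(K^\sharp)$, either both matrices are real or neither is.

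A real solution is principal exactly when it is stabilizing. Indeed, the map in eq. 5 has the same nonzero eigenvalues as $X\mapsto J^T\Pi(X)J$, the map in the definition of stability. For real $J$ it also preserves the semidefinite cone, so its spectral radius is an eigenvalue [Berman and Plemmons, 1994, chapter 1].

Call $\bar G$ *regular* if a principal solution exists. Theorem B.2 shows that this solution is unique, and that for any $\bar G$ the cost $\bar G+sI$ is regular for all but finitely many real $s$.

## 3 Adaptive critics

Each critic below moves a fraction $\alpha_k$ of the way towards the quadratic form that fits its targets. The step lengths are deterministic and satisfy

$$0<\alpha_k\le\bar\alpha<1,\qquad \sum_k\alpha_k=\infty. \tag{6}$$

With constant parameters and steps, the recursions are eqs. 75 and 85 of [Landelius and Knutsson, 1996]. That report also considers gradient updates, in which a covariance matrix multiplies the step. Its reduction of these to the two recursions interchanges a diagonal and an orthogonal matrix (its eq. 73), which is not valid in general. We make no claim about those updates.

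### 3.1 Heuristic and dual heuristic programming

Heuristic dynamic programming (HDP) represents the value $x^TKx$, and dual heuristic programming (DHP) represents its gradient. Both need a model. Let $\hat G_k$ and $\hat\Pi_k$ be the counterparts of $\bar G$ and $\Pi$ under an estimated law of the parameters. The recursion is

$$K_{k+1}=K_k+\alpha_k\big[S(\hat G_k+\hat\Pi_k(K_k))-K_k\big]. \tag{7}$$

We assume that $(\hat G_k,\hat\Pi_k)\to(\bar G,\Pi)$, that the models do not depend on $K_0$, and that each step is defined for at least one value of $K_k$. The exact model is a special case.

For a regular cost, theorem B.1 gives the outcome. If $K^\sharp$ is real, then $K_k\to K^\sharp$ from almost every $K_0$. If not, the sequence $\operatorname{tr}K_k$ is dense in the real line for almost every $K_0$.

### 3.2 Action dependent HDP and DHP

These critics (ADHDP and ADDHP) represent $z^THz$ or its gradient. As in [Du et al., 2022], each step uses one sample of the parameters, and no model is kept:

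$$H_{k+1}=H_k+\alpha_k\big[G_k+F_k^TS(H_k)F_k-H_k\big]. \tag{8}$$

When the parameters are random we also assume $\sum_k\alpha_k^2<\infty$.

Theorem B.1 gives the same alternative, almost surely. For both recursions it also gives a limit law. In the present case, if $H_0$ has a density, then $z^TH_kz$ converges in distribution to the Cauchy law with

$$\text{location } z^T(\operatorname{Re}H^\sharp)z\qquad\text{and scale } z^T(\operatorname{Im}H^\sharp)z.$$

Convergence to a stabilizing solution is the case where all scales are zero. A critic started at the complex matrix $iI$ converges almost surely to $H^\sharp$ in either case.

Noise can take the place of a random start. If $G_0$ has a density given $F_0$, then $H_1$ has a density whenever the first step is defined, and the theorem applies from time one. This includes $H_0=0$ with the convention $S(0)=0$.

Theorem B.3 relates the outcome to the control problem. The infimum $V$ is finite exactly when the critic converges to a limit with $H_{yy}>0$, and that limit is then the optimal Q-function.

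### 3.3 A scalar plant

Take $A=B=R=1$ and $Q=q$, with the exact model. Eq. 7 becomes

$$K_{k+1}=K_k-\alpha_k\,\frac{K_k^2-qK_k-q}{1+K_k}. \tag{9}$$

At the two roots of the numerator, the closed loop gains $1/(1+K)$ have product one. For $q>0$ or $q<-4$, one root is therefore stabilizing. For $-4<q<0$, the principal solution is

$$K^\sharp=\tfrac12\big(q+i\sqrt{-q(q+4)}\big).$$

Three values of $q$ are instructive.

- At $q=1/2$ the differential equation associated with eq. 9 runs into the pole $K=-1$ in finite time, from every other point below $-1/2$. The recursion nevertheless converges to $1$ from almost all of these points, even if $\alpha_k\to0$.
- At $q=-2$ and $\alpha_k=1$, the variable $u=1+K$ obeys $u\mapsto-1/u$ and has period two. Full steps must therefore be excluded.
- At $q=0$ every positive $K_0$ converges to $0$, which is not stabilizing. Some exceptional costs must therefore be excluded too.

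## 4 Conclusions

For a regular cost, the long run behaviour of both recursions is governed by the principal solution, as summarized in table 1. This gives an indefinite counterpart to the equivalences of Du, Meng and Zhang, for regular costs and almost every start.

| Principal solution | Stabilizing solution | Critic from almost every real start | Predictions from a random start |
|---|---|---|---|
| Real | Exists | Converges to it | Converge to constants |
| Not real | Does not exist | Unbounded, with dense trace | Converge in law to Cauchy variables |

Table 1: The two outcomes for a regular cost.

We have not classified the exceptional costs. In the divergent case we identify the limit law of each prediction and of each nonnegative combination of predictions, but not a joint law for the whole matrix.

## A Complex matrices and Cauchy laws

Let $\Omega$ be the set of complex symmetric matrices $Z$ with $\operatorname{Im}Z>0$, of the order required by the context. It is open and convex. A star denotes the conjugate transpose, so that $\operatorname{Im}Z=(Z-Z^*)/2i$.

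### A.1 The Schur complement

By eq. 2, the upper block of $HJ(H)$ is $S(H)$ and the lower block is zero. Hence $S(H)=J_0^THJ(H)$ for every matrix $J_0$ with upper block $I$. Writing $J=J(H)$ and $\tilde J=J(\tilde H)$, we obtain

$$S(H)=J^*HJ,\qquad \operatorname{Im}S(H)=J^*(\operatorname{Im}H)J,\qquad S(H)-S(\tilde H)=\tilde J^T(H-\tilde H)J. \tag{10}$$

The last identity gives eq. 5.

### A.2 Half-space maps

A *half-space map* is a rational formula with real coefficients that is defined on all of $\Omega$ and maps $\Omega$ into itself.

Each step of eq. 8 is such a map. For $H\in\Omega$ the block $H_{yy}$ has a definite imaginary part and is thus invertible. Moreover $\operatorname{Im}S(H)\ge0$ by eq. 10, and $\alpha_k<1$. The same argument applies to $H\mapsto\frac12(H+T(H))$.

For eq. 7 only invertibility needs another argument. Suppose that $Z\in\Omega$ and $(\hat G_k+\hat\Pi_k(Z))_{yy}u=0$ with $u\ne0$. Multiplying by $u^*$ and taking imaginary parts gives $Bu=0$ almost surely under the model. Then $(\hat G_k)_{yy}u=0$ too. The block is therefore singular for every $Z$, contrary to assumption.

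### A.3 Cauchy laws

For $\operatorname{Im}a\ge0$, let $\mathrm{Cau}(a)$ be the law whose characteristic function is $e^{i\theta a}$ for $\theta>0$. It has location $\operatorname{Re}a$ and scale $\operatorname{Im}a$. For real $a$ it is a point mass, and otherwise its density is the Poisson kernel at $a$. The following fact is essentially in [Letac, 1977] and [Aaronson, 1978].

**Lemma A.1** *Let $\phi_k$ be real rational functions mapping the open upper half-plane into itself, and converging there pointwise to a constant $b$. If the real random variable $t$ has a density, then the law of $\phi_k(t)$ tends weakly to $\mathrm{Cau}(b)$. If $\operatorname{Im}b>0$, it does so in total variation.*

**Proof.** For $\theta>0$ the function $e^{i\theta\phi_k}$ is bounded and holomorphic, so it is the Poisson integral of its boundary values. Thus $\phi_k$ carries $\mathrm{Cau}(a)$ to $\mathrm{Cau}(\phi_k(a))$ whenever $\operatorname{Im}a>0$.

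If $f$ is a finite linear combination of Poisson kernels, the image of $f\,dt$ therefore tends to $(\int f)\,\mathrm{Cau}(b)$ in the stated sense. These combinations are dense in $L^1$, because a bounded function with zero Poisson integral vanishes almost everywhere. Taking images does not increase total variation, so the conclusion extends to every $f\in L^1$. $\square$

## B Proofs of convergence for indefinite critics

### B.1 Proofs of convergence. All four critics

**Theorem B.1 (Convergence or a Cauchy law)** *Let $H^\sharp$ be a principal solution. Under the assumptions of section 3, let $(W_k,W^\sharp)$ be $(K_k,K^\sharp)$ or $(H_k,H^\sharp)$. Fix any model sequence in the first case, and any sample sequence outside a set of probability zero in the second. Let $N\ge0$ be real symmetric and put $b=\operatorname{tr}NW^\sharp$.*

1. *If $W_0\in\Omega$, then $W_k\to W^\sharp$.*
2. *All steps are defined for almost every real symmetric $W_0$. If $W_0$ has a density, the law of $\operatorname{tr}NW_k$ tends weakly to $\mathrm{Cau}(b)$. The convergence is in total variation if $\operatorname{Im}b>0$.*
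3. *If $W^\sharp$ is real, then $W_k\to W^\sharp$ for almost every real symmetric $W_0$.*
4. *If $\operatorname{Im}b>0$, then for almost every real symmetric $W_0$ every real number is a limit point of $\operatorname{tr}NW_k$. This applies with $N=I$ whenever $W^\sharp$ is not real.*

Say that $W^\sharp$ *traps* a recursion if there are a complex neighbourhood $U$ of $W^\sharp$ and a time $j_0$ with the following property. Started anywhere in $U$ at any time $j\ge j_0$, the recursion is defined forever and converges to $W^\sharp$.

**Lemma B.1** *If $\operatorname{Im}W^\sharp\ge0$ and $W^\sharp$ traps a recursion of half-space maps, then statements 1–4 hold for that recursion.*

**Proof.** Let $\Psi_{j,k}$ take the critic at time $j$ to the critic at time $k$. For real $v$, the functions

$$g_k(Z)=\big(i+v^T\Psi_{j_0,k}(Z)v\big)^{-1}$$

are holomorphic on $\Omega$ and bounded by one. On the nonempty open set $U\cap\Omega$ they converge to the nonzero constant $(i+v^TW^\sharp v)^{-1}$. By Montel's theorem and the identity theorem they do so on all of $\Omega$. Polarization gives $\Psi_{j_0,k}\to W^\sharp$ on $\Omega$. Since $\Psi_{0,j_0}$ preserves $\Omega$, statement 1 follows.

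Write a real $W_0$ as $X+tI$ with $\operatorname{tr}X=0$. For fixed $X$, each denominator met by the recursion is a rational function of $t$ that does not vanish for $\operatorname{Im}t>0$. Only countably many real $t$ therefore lead to an undefined step. By statement 1, the functions

$$\phi_k(t)=\operatorname{tr}N\Psi_{0,k}(X+tI)$$

satisfy the hypotheses of lemma A.1, unless $N=0$, which is trivial. Conditioning on $X$ and using dominated convergence proves statement 2.

If $W^\sharp$ is real, give $W_0$ an everywhere positive density. Statement 2 with $N=vv^T$ and polarization show that $W_j\to W^\sharp$ in probability. The event $W_j\in U$ thus has probability tending to one, and for $j\ge j_0$ it implies convergence. This proves statement 3.

Finally let $\operatorname{Im}b>0$. Fix an open interval and a time $j$, and consider the starts for which $\operatorname{tr}NW_k$ avoids the interval for all $k\ge j$. If they had positive measure, a density concentrated on them would contradict statement 2. Taking the union over $j$ and over intervals with rational endpoints proves statement 4. $\square$

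The next lemma is local. It uses the perturbed state method of stochastic approximation [Kushner and Yin, 2003].

**Lemma B.2** *Assume eq. 6. Suppose that on a fixed neighbourhood of $W^\sharp$, and for all large $k$, a recursion has the form*

$$W_{k+1}=W_k+\alpha_k\big[\mathcal T(W_k)-W_k+\varepsilon_k(W_k)+\Xi_k\,\sigma(W_k)\big]. \tag{11}$$

*Assume that:*

- *$\mathcal T$ and $\sigma$ are holomorphic, and $\varepsilon_k\to0$ uniformly;*
- *$\mathcal T(W^\sharp)=W^\sharp$, and the eigenvalues of $\mathcal T'(W^\sharp)$ satisfy $|\lambda|\le1$, $\lambda\neq1$;*
- *the $\Xi_k$ are linear maps, and $\sum_k\alpha_k\Xi_k$ and $\sum_k\alpha_k(\|\Xi_k\|-\mu)$ converge for some constant $\mu$.*

*Then $W^\sharp$ traps the recursion.*

**Proof.** Put $h(W)=\mathcal T(W)-W$ and translate $W^\sharp$ to zero. Each number $1-\bar\alpha+\bar\alpha\lambda$ has modulus less than one. Hence there are a norm, a constant $c\in(0,1)$ and a small radius $r>0$ such that

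$$|W+\alpha h(W)|\le(1-c\alpha)|W|\qquad\text{for } |W|\le4r \tag{12}$$

when $\alpha=\bar\alpha$. Taking convex combinations with $W$ extends this to $0<\alpha\le\bar\alpha$.

Define

$$\Theta_k=\sum_{l\ge k}\alpha_l\Xi_l,\qquad \delta_j=\sup_{k\ge j}\big(\|\Theta_k\|+\sup|\varepsilon_k|\big),\qquad \tilde W_k=W_k+\Theta_k\sigma(W_k).$$

Then $\delta_j\to0$, and $\alpha_k\|\Xi_k\|\le2\delta_j$ for $k\ge j$. Below, $C$ denotes constants independent of $j$, $k$ and the starting point.

Let $j$ be large, $k\ge j$ and $|W_k|\le3r$. Then $|W_{k+1}|$ and $|\tilde W_k|$ are at most $3r+C\delta_j\le4r$, and $|W_{k+1}-W_k|\le C\alpha_k(1+\|\Xi_k\|)$. Substituting $\alpha_k\Xi_k=\Theta_k-\Theta_{k+1}$ in eq. 11 gives

$$\tilde W_{k+1}=\tilde W_k+\alpha_k\big[h(W_k)+\varepsilon_k(W_k)\big]+\Theta_{k+1}\big[\sigma(W_{k+1})-\sigma(W_k)\big].$$

Since $h$ and $\sigma$ are Lipschitz on the ball, eq. 12 yields

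$$|\tilde W_{k+1}|\le(1-c\alpha_k)|\tilde W_k|+C\delta_j\alpha_k(1+\|\Xi_k\|).$$

To sum the errors, let $u_0=0$ and $u_{k+1}=(1-c\alpha_k)u_k+\alpha_k(1+\|\Xi_k\|)$. The tails $e_k=\sum_{l\ge k}\alpha_l(\|\Xi_l\|-\mu)$ are bounded, and

$$u_{k+1}+e_{k+1}=(1-c\alpha_k)(u_k+e_k)+\alpha_k(1+\mu+ce_k).$$

Hence $u_k$ is bounded. As long as $|W_j|,\dots,|W_{k-1}|\le3r$, we therefore have

$$|W_k|\le|W_j|\prod_{l=j}^{k-1}(1-c\alpha_l)+C\delta_j. \tag{13}$$

Choose $j_0$ so large that the estimates above apply and the last term is at most $r$. By induction, an orbit with $|W_j|\le r$ at some $j\ge j_0$ stays within $2r$. Applying eq. 13 from any later time $j'$ gives $\limsup_k|W_k|\le C\delta_{j'}$, and this bound tends to zero. $\square$

**Proof of Theorem B.1.** By section A.2 both recursions consist of half-space maps, and $\operatorname{Im}K^\sharp\ge0$ by eq. 10. In view of lemma B.1, it remains to check the hypotheses of lemma B.2.

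For eq. 7 take $\mathcal T(K)=S(\bar G+\Pi(K))$ and $\Xi_k=0$, and let $\varepsilon_k$ be the error in $\mathcal T$ caused by the model. Since $H^\sharp_{yy}$ is invertible, $\varepsilon_k\to0$ uniformly near $K^\sharp$. The derivative $\mathcal T'(K^\sharp)X=J^T\Pi(X)J$ has the same nonzero eigenvalues as $T'(H^\sharp)$.

For eq. 8 take $\mathcal T=T$, $\varepsilon_k=0$, $\sigma(H)=(1,S(H))$ and

$$\Xi_k(a,K)=a(G_k-\bar G)+F_k^TKF_k-\Pi(K).$$

For constant parameters $\Xi_k=0$. Otherwise the $\Xi_k$ are independent and identically distributed, with mean zero and finite second moment. Put $\mu=E\{\|\Xi_0\|\}$. Both series in lemma B.2 then have independent centred terms with summable variances, so they converge almost surely. $\square$

### B.2 Existence of the principal solution

**Theorem B.2 (Almost all costs are regular)** *Eq. 3 has at most one principal solution. For every stabilizable plant and every $\bar G$, the cost $\bar G+sI$ is regular for all but finitely many real $s$.*

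For $\zeta=s+i\eta$ put $G_\zeta=\bar G+\zeta I$ and $T_\zeta(H)=T(H)+\zeta I$. With $M=J(H)F$, eq. 10 gives

$$T_\zeta(H)=G_\zeta+E\{M^*HM\},\qquad \operatorname{Im}T_\zeta(H)=\eta I+E\{M^*(\operatorname{Im}H)M\}. \tag{14}$$

For $Y>0$ we write $|a|_Y^2=a^*Ya$.

**Lemma B.3** *If $\eta>0$, then $T_\zeta$ has a fixed point in $\Omega$.*

**Proof.** Let $L_0$ be stabilizing and put $M_0=\binom{I}{L_0}F$. The map $X\mapsto E\{M_0^TXM_0\}$ has spectral radius less than one. Summing its powers gives a matrix $Y_0\ge I$ with

$$Y_0=I+E\{M_0^TY_0M_0\}.$$

Put $c=\|G_\zeta\|$, the operator norm. Let $\mathcal C$ be the set of complex symmetric $H$ for which $P=\eta^{-1}\operatorname{Im}H$ satisfies $P\ge I$ and

$$|a^THb|^2\le c^2\,|a|_{Y_0}^2\,|b|_P^2\qquad\text{for all complex vectors } a,b. \tag{15}$$

This set is closed and contains $G_\zeta$. It is convex, since the left side of eq. 15 is convex in $H$ and the right side is real linear. It is bounded, since eq. 15 implies $\|H\|^2\le c^2\eta^{-1}\|Y_0\|\,\|H\|$.

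Let $H\in\mathcal C$. By eq. 14, the matrix $P_+=\eta^{-1}\operatorname{Im}T_\zeta(H)$ equals $I+E\{M^*PM\}$, so $P_+\ge I$. By section A.1 we may also write $T_\zeta(H)=G_\zeta+E\{M_0^THM\}$. The Cauchy–Schwarz inequality now gives

$$\begin{aligned}|a^TT_\zeta(H)b|&\le c\,|a||b|+c\,E\{|M_0a|_{Y_0}|Mb|_P\}\\&\le c\,\big(|a|^2+E\{|M_0a|^2_{Y_0}\}\big)^{1/2}\big(|b|^2+E\{|Mb|_P^2\}\big)^{1/2}\\&=c\,|a|_{Y_0}|b|_{P_+}.\end{aligned}$$

Thus $T_\zeta$ maps $\mathcal C$ continuously into itself, and Brouwer's theorem applies. $\square$

**Lemma B.4** *For $\eta>0$ the fixed point $H(\zeta)\in\Omega$ is unique, and $T'(H(\zeta))$ has spectral radius less than one.*

**Proof.** Let $H$ and $\tilde H$ be fixed points in $\Omega$, with imaginary parts $Y$ and $\tilde Y$, and put $\tilde M=J(\tilde H)F$. By eq. 14 there is $\theta<1$ such that

$$E\{M^*YM\}\le\theta Y,\qquad E\{\tilde M^*\tilde Y\tilde M\}\le\theta\tilde Y.$$

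By Cauchy–Schwarz, the map $X\mapsto E\{\tilde M^TXM\}$ contracts the norm

$$\sup_{a,b\ne0}\frac{|a^TXb|}{|a|_{\tilde Y}|b|_Y}$$

by the factor $\theta$. By eq. 10 it fixes $H-\tilde H$, so $H=\tilde H$. For $\tilde H=H$ the map is $T'(H)$. $\square$

**Proof of Theorem B.2.** By lemmas B.1 and B.2, the recursion $H\mapsto\frac12(H+T(H))$ started at $iI$ converges to every principal solution. There is therefore at most one.

By lemma B.4 and the implicit function theorem, $H(\zeta)$ is holomorphic for $\eta>0$. Its entries generate a field $\mathcal K$ of meromorphic functions over $\mathbb C(\zeta)$. Let $\partial$ be a derivation of $\mathcal K$ that vanishes on $\mathbb C(\zeta)$. Applying it to $H=T(H)+\zeta I$ gives

$$(I-T'(H))\,\partial H=0.$$

The determinant of $I-T'(H)$ is a nonzero element of $\mathcal K$, so $\partial=0$. In characteristic zero, a finitely generated extension with no nonzero derivation over its base field is algebraic [Lang, 2002, chapter VIII, section 5].

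Consequently the entries of $H(\zeta)$ and the functions

$$\frac1{\det H_{yy}(\zeta)},\qquad \frac1{\det\big(I-T'(H(\zeta))\big)}$$

are algebraic, as well as holomorphic for $\eta>0$. Clear the denominators in their minimal polynomials, and discard the finitely many real $s$ at which a leading coefficient or a discriminant vanishes. Across every remaining $s$, all these functions continue holomorphically.

At such a point, $H(s)$ has an invertible $yy$ block and solves eq. 3 for the cost $\bar G+sI$. By continuity, $\operatorname{Im}H(s)\ge0$ and the eigenvalues of $T'(H(s))$ lie in the closed unit disc. None equals one, since the reciprocal of $\det(I-T'(H))$ stays finite. Hence $H(s)$ is principal. $\square$

### B.3 Convergence and well-posedness

**Theorem B.3 (Equivalences for indefinite costs)** *Let $\bar G$ be regular. Run either recursion as in section 3, from a real symmetric $W_0$ that has a density and is independent of the samples. The following are equivalent:*

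- *(a) Eq. 3 has a stabilizing solution.*
- *(b) The critic is bounded with positive probability.*
- *(c) The critic converges almost surely.*

*Moreover, $V(x)$ is finite for all $x$ if and only if these statements hold and $H^\sharp_{yy}>0$. In that case $V(x)=x^TK^\sharp x$, and the feedback $L(H^\sharp)$ is optimal.*

**Proof.** By section 2.3 and theorem B.2, statement (a) says that $H^\sharp$ is real. Theorem B.1 gives almost sure convergence in that case, and almost sure unboundedness otherwise. This proves the equivalences. If $H^\sharp$ is real and $H^\sharp_{yy}>0$, the claims about $V$ follow from eq. 4.

Conversely, suppose that $V$ is finite. Scaling trajectories shows that $V(0)=0$.

Consider the map $H\mapsto\frac12(H+T_\zeta(H))$. Its derivative at $H^\sharp$ has spectral radius less than one. In a suitable norm it is therefore a contraction of a fixed closed ball around $H^\sharp$ for all small $\zeta$, and its fixed point tends to $H^\sharp$ as $\zeta\to0$. For $\eta>0$ the map preserves $\Omega$, which meets the ball, so the fixed point has a semidefinite imaginary part. By eq. 14 it lies in $\Omega$ and is thus $H(\zeta)$. Hence $H(\zeta)\to H^\sharp$ as $\zeta\to0$ with $\eta>0$.

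Fix a real $z$ with state component $x$, and define the complex trajectory

$$z_0=z,\qquad z_{k+1}=J(H(\zeta))F_kz_k.$$

The second identity in eq. 14 telescopes and shows that $\nu=E\{\sum_k|z_k|^2\}$ is finite. The first then gives

$$z^TH(\zeta)z=\kappa+\zeta\nu,\qquad \kappa=E\Big\{\sum_kz_k^*\bar Gz_k\Big\}.$$

The real and imaginary parts of $(z_k)$ are admissible trajectories from $x$ and from $0$, and $\kappa$ is the sum of their costs. Therefore $\kappa\ge V(x)$. Taking $\zeta=s+is^2$ with $s>0$, we get

$$0\le\operatorname{Im}z^TH(\zeta)z=s^2\nu\le s\big(\operatorname{Re}z^TH(\zeta)z-V(x)\big).$$

Letting $s\to0$ shows that $z^TH^\sharp z$ is real and at least $V(x)$. As $z$ was arbitrary, $H^\sharp$ is real. The choice $x=0$ gives $H^\sharp_{yy}\ge0$, and this block is invertible, so it is positive definite. $\square$
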